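# Slicing without Row Labels: Asymptotically Optimal Noise for Sorted Gaussian Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

The slicing mechanism of Greenewald, Yu, Wang and Xu releases $m$ noisy $k$-dimensional Gaussian projections of each of $n$ records in $\mathbb R^d$. Their privacy bound requires a noise variance with $\sigma^2d\ge 2mk\ln(1/\delta)/\epsilon^2$. Their training loss, however, is unchanged when each slice is sorted separately. We determine the least noise that makes this sorted release private, up to a factor $1+o(1)$ as $n\to\infty$. The result covers all $k$ and $d$, and assumes fixed $\epsilon$, $\delta=n^{-b}$ with fixed $b>1$, polynomially many slices, and records in a ball of diameter one.

For fixed $k$ and $m=o(n/\ln n)$, the answer is $\sigma^2d\sim t(t+1)$, where $t=\ln(m/\delta)/\ln n$. This level is bounded, and no fixed increase of $\epsilon$ lowers it. For $m\gg n/\ln n$, the answer is the original requirement divided by $n$.

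Under the same assumptions, we also consider detecting a parity interaction of fixed order $r$ among $d$ binary attributes. Optimally tuned sorted slices need $\Theta(d^{r/2}\sqrt{\ln d})$ records. The original release needs $\Omega((d/\ln d)^r)$ records for every private choice of its parameters.

## 1 Introduction

A private release that is computed once can be reused for any amount of model training. Greenewald, Yu, Wang and Xu [1], building on [2], obtain such a release by projecting every record onto $m$ random $k$-dimensional slices and adding Gaussian noise. A generator is then fitted by minimizing a smoothed-sliced $f$-divergence. The noise variance required by their privacy theorem grows linearly in $mk$. This conflicts with their consistency result, which sends $m$ to infinity at a fixed noise level.

Their release also contains information that their loss does not use. It tells the analyst which reports in different slices came from the same person, whereas the loss only compares empirical distributions within a slice. Sorting each slice discards the row labels and keeps the loss. We therefore ask:

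> *How little noise suffices for the slices that the training loss uses, and how much data does the reduction save?*

The answer depends on two ways in which privacy can fail. A single report can stand out among the $n$ reports of its slice, or small amounts of evidence can accumulate over the $m$ slices. We compute both thresholds and prove that, asymptotically, there is no other obstruction. The first threshold explains the hypothesis $\alpha^2-\alpha<\sigma^2d$ of [1, Theorem 1]. For fixed $k$, the Rényi order at which that hypothesis fails governs the probability of exposing a record.

Our contributions, all under the assumptions of Section 2.1, are as follows.

- We give matching necessary and sufficient conditions for the privacy of sorted slices (Theorem 1). They yield the optimal noise with its leading constant, uniformly in $k$ and $d$ (Corollary 1).
- We find a noise floor that no privacy accounting can remove. For fixed $k$, that floor already pays for almost linearly many slices.
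- We determine, up to constants, how many records sorted slices need in order to detect an $r$-way parity. The original mechanism needs at least the square of this number, up to logarithms (Theorem 2).

### Additional Related Work

Amplification by shuffling was introduced in [3, 4] and sharpened in [5, 6]. The idea of shuffling fragments of a record separately appears in [7]. Generic amplification and composition already give savings of the polynomial order found here. Our contribution is the exact leading-order noise for slicing, together with the converse.

The closest asymptotic analysis is that of Takagi and Liew [8]. They treat one shuffle of a fixed randomizer whose likelihood ratios have all moments, and their upper and lower constants differ for Gaussian noise. Shvets [9] obtains Gaussian limits for shuffled histograms. A random Gaussian slice has only finitely many likelihood-ratio moments, which is the source of our floor. We also compose polynomially many shuffles and allow the randomizer to vary with $n$.

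Several proof ideas are borrowed. Tests based on an extreme report give lower bounds for shuffled DP-SGD in [10, 11]. Our swap identity is an exchangeable-pair argument in the spirit of [12]. Theorem 2(ii) adapts the hybrid argument of Cheu and Ullman [13], who proved a $d^{r/2}$ barrier for parities in robust shuffle protocols. Here we derive the required robustness and obtain the sharp logarithmic factor.

Recent synthetic-data methods [14, 15] add noise to aggregate moments. They are different mechanisms, and our lower bounds do not apply to them.

All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Differential Privacy

A dataset consists of $n$ records in $\mathcal B=\{x\in\mathbb R^d:\|x\|\le 1/2\}$. Two datasets are adjacent if they differ in one record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any adjacent datasets satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

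Our adjacent pairs are also adjacent in [1], so our lower bounds hold under that convention. To allow arbitrary replacement in the unit ball, multiply every noise variance by four.

**Standing assumptions.** We fix $\epsilon>0$, $b>1$ and $C_0\ge1$, and take
$$\delta=n^{-b},\qquad 1\le m\le n^{C_0},\qquad t=\frac{\ln(m/\delta)}{\ln n}\in[b,b+C_0].$$
The dimensions $d,k\ge1$ are arbitrary. Asymptotic notation refers to $n\to\infty$ and is uniform in $d,k,m$, the noise level and the data.

### 2.2 The Slicing Mechanism and Its Moments

Write $s=\sigma^2d$. Let $G_1,\dots,G_m\in\mathbb R^{d\times k}$ and $Z_{ij}\in\mathbb R^k$ have independent standard Gaussian entries. After rescaling, the mechanism $\mathcal M$ of [1] releases the matrices $G_j$ and the reports
$$Y_{ij}=s^{-1/2}G_j^\top x_i+Z_{ij},\qquad i\le n,\ j\le m.$$

Within one slice with matrix $G$, let $p_x$ be the density of $\mathcal N(s^{-1/2}G^\top x,I_k)$. For $\alpha\ge1$,
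$$\int p_x^\alpha p_z^{1-\alpha}=\exp\Big(\frac{\alpha(\alpha-1)}{2s}\|G^\top(x-z)\|^2\Big).$$
Averaging over $G$ gives, for $x,z\in\mathcal B$,
$$\mathbb E_G\int p_x^\alpha p_z^{1-\alpha}\le M_\alpha:=\Big(1-\frac{\alpha(\alpha-1)}s\Big)^{-k/2},\tag{1}$$
with equality when $\|x-z\|=1$. We set $M_\alpha=\infty$ if $\alpha(\alpha-1)\ge s$, and write $\kappa=M_2-1$.

This computation underlies [1, Theorem 1]. The privacy parameter certified there is at least $\frac{mk\alpha}{2s}+\frac{\ln(1/\delta)}{\alpha-1}$. That certificate therefore requires
$$s\ge \frac{2mk\ln(1/\delta)}{\epsilon^2}.\tag{2}$$

## 3 Main Results

### 3.1 Sorted Slicing Mechanism

**Definition 1.** The mechanism $\mathcal M_{\rm sort}$ releases, for each $j\le m$, the matrix $G_j$ and the multiset $\{Y_{1j},\dots,Y_{nj}\}$.

A multiset can be stored in lexicographic order. For $m=1$, the mechanism is equivalent to $\mathcal M$ followed by a random permutation of whole rows.

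**Remark 1 (Training).** The loss in [1, Eq. (2)] is an average of functions of these multisets, so sorting leaves it unchanged. Drawing a separate uniform minibatch from each slice also preserves the expected minibatch loss. The same holds for the sliced Wasserstein loss of [2].

### 3.2 Optimal Noise

We measure exposure in a single slice and accumulation across slices by
$$\Gamma=\min_{\alpha\ge1}\ m\,n^{1-\alpha}M_\alpha,\qquad\qquad \mu^2=\frac{m\kappa}{n}.$$

**Theorem 1.** *Under the standing assumptions, for every $\eta\in(0,1)$ and all $n\ge n_0(\epsilon,b,C_0,\eta)$, the following hold.*

*(i) If $\Gamma\le\delta n^{-\eta}$ and $2\mu^2\ln(1/\delta)\le(1-\eta)\epsilon^2$, then $\mathcal M_{\rm sort}$ is $(\epsilon,\delta)$-DP.*

*(ii) If $\mathcal M_{\rm sort}$ is $(\epsilon,\delta)$-DP, then $\Gamma\le\delta n^{\eta}$ and $2\mu^2\ln(1/\delta)\le(1+\eta)\epsilon^2$.*

Adding more noise is post-processing, so privacy is monotone in $s$. Let $s_{\rm opt}$ be the infimum of the private values of $s$.

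**Corollary 1 (Optimal noise).** *Under the standing assumptions, $s_{\rm opt}=(1+o(1))\max\{s_1,s_2\}$, where*
$$s_1=\min_{\tau>t}\frac{\tau(\tau+1)}{1-n^{-2(\tau-t)/k}},\qquad 
s_2=\frac{2}{1-\Big(1+\dfrac{n\epsilon^2}{2m\ln(1/\delta)}\Big)^{-2/k}}.$$
*Moreover,*
$$s_1\ge\max\Big\{t(t+1),\ \frac{k\,(\sqrt t+\sqrt{t+1})^2}{2\ln n}\Big\},\tag{3}$$
*and the formula simplifies in the following regimes.*

| Slice dimension | Number of slices | $s_{\rm opt}$, up to $1+o(1)$ |
|---|---|---|
| $k$ fixed | $m=o(n/\ln n)$ | $t(t+1)$ |
| $k/\ln n\to\infty$ | $m\le\sqrt n$ | $k(\sqrt t+\sqrt{t+1})^2/(2\ln n)$ |
| any $k$ | $m\ln n/n\to\infty$ | $2mk\ln(1/\delta)/(n\epsilon^2)$ |

For example, take $k=2$, $m=\lfloor\sqrt n\rfloor$ and $\delta=n^{-2}$. Requirement (2) is about $8\sqrt n\ln n/\epsilon^2$, while $s_{\rm opt}\to35/4$ for every fixed $\epsilon$.

**Remark 2 (Consistency).** The consistency result [1, Corollary 1] takes $m,n\to\infty$ at fixed noise. The authors note that their privacy guarantee is then vacuous unless a vanishing fraction of the data is used. With sorting, fixed $k$ and any fixed $s>(b+1)(b+2)$, this limit is private on the whole dataset whenever $m=o(n/\ln n)$.

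### 3.3 Detecting Higher-Order Interactions

The authors of [1] suggest increasing $k$ to capture higher-order information and increasing $m$ to improve lower-order information. We examine this trade-off on binary tables.

Encode $\xi\in\{\pm1\}^d$ as $x=\xi/(2\sqrt d)$, and write $\xi^S=\prod_{l\in S}\xi_l$. Let $\Pi_0$ be the uniform distribution, and let $\Pi_S=(1+\xi^S/2)\Pi_0$. If $|S|=r$, these two distributions have the same marginals of every order below $r$.

**Definition 2.** A release *detects $r$-way interactions* if, for every $S$ of size $r$, its output laws on $n$ independent records from $\Pi_0$ and from $\Pi_S$ are at total variation distance at least $1/2$.

For the releases considered here, symmetry makes this distance the same for all $S$. The distance also limits what any generator trained on the release can distinguish.

**Theorem 2.** *Fix $r\ge2$. Under the standing assumptions, there is $C=C(r,\epsilon,b,C_0)$ such that the following hold for $n\ge C$ and $d\ge r$.*

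*(i) Suppose $\mathcal M$, with or without a random permutation of whole rows, is $(\epsilon,\delta)$-DP and detects $r$-way interactions. Then, whatever $m$, $k$ and $s$ are,*
$$n\ge \frac1C\Big(\frac d{\ln d}\Big)^r.$$

*(ii) If $\mathcal M_{\rm sort}$ is $(\epsilon,\delta)$-DP and detects $r$-way interactions, then*
$$n\ge\frac1C\Big(d^{r/2}\sqrt{\ln d}+\frac{d^r}{C^k\,m}\Big).$$

*(iii) Let $k=1$, $s=(b+2)(b+3)$ and $C\le m\le n/(C\ln n)$. Then $\mathcal M_{\rm sort}$ is $(\epsilon,\delta)$-DP, and it detects $r$-way interactions whenever $nm\ge Cd^r$.*

Thus, given a budget of $m\ge C$ sorted slices of bounded dimension, the optimal number of records is
$$\Theta\Big(\frac{d^r}m+d^{r/2}\sqrt{\ln d}\Big).$$
Until the second term takes over, doubling the number of slices is worth as much as doubling the dataset. No choice of $k$ beats the second term, and one-dimensional slices attain it.

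## 4 Final Remarks and Limitations

For the slices used by the smoothed-sliced loss, the noise in [1] can be lowered to the level of Corollary 1 and asymptotically no further. For parity detection, this reduces the required sample size to roughly its square root.

Corollary 1 is asymptotic, and its error terms may decay slowly. It should not be used directly to calibrate noise at a given $n$. We have not run experiments, and Theorem 2 concerns the information in a release, not the success of a particular optimizer. The results assume independent Gaussian projections and Gaussian noise. Other noise distributions may avoid the floor, but they would change the smoothing in the loss.

## Appendix A: Privacy Analysis

We first record two facts about the moments in (1).

**Lemma 1.** *Let $y>1$ and $t'>0$. If $y^{1-\alpha}M_\alpha\le y^{-t'}$ for some $\alpha\ge1$, then this holds for some $\alpha\in(t'+1,\,2t'+2]$.*

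*Proof.* Put $\tau=\alpha-1$. The hypothesis forces $\tau>t'$ and is equivalent to
$$\frac{\ln M_{\tau+1}}{\tau(\tau+1)}\le\frac{\tau-t'}{\tau(\tau+1)}\ln y.$$
The left side increases with $\tau$, and the right side decreases for $\tau\ge2t'+1$. Any larger $\tau$ can therefore be replaced by $2t'+1$. ∎

**Lemma 2.** *If $s>2$ and $x,x',z\in\mathcal B$, then $\mathbb E_G\int(p_x-p_{x'})^2/p_z\le\kappa$.*

*Proof.* Put $u=x-z$ and $v=x'-z$. Then $\int p_xp_{x'}/p_z=\exp(\langle G^\top u,G^\top v\rangle/s)$. Its expectation is
$$\Big[\Big(1-\frac{\langle u,v\rangle}s\Big)^2-\frac{\|u\|^2\|v\|^2}{s^2}\Big]^{-k/2}\ \ge\ \Big(1-\frac{2\langle u,v\rangle}s\Big)^{-k/2},$$
with equality when $u=v$. Expand $(1-2y/s)^{-k/2}=1+\sum_{j\ge1}c_jy^j$, where $c_j\ge0$ and $\sum_jc_j=\kappa$. This gives
$$\mathbb E_G\int\frac{(p_x-p_{x'})^2}{p_z}\le\sum_{j\ge1}c_j\|u^{\otimes j}-v^{\otimes j}\|^2 .$$
It remains to bound each norm by one.

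If $\langle u,v\rangle\le0$, the squared norm is at most $\|u\|^2+\|v\|^2+2|\langle u,v\rangle|=\|u-v\|^2\le1$.

If $\langle u,v\rangle>0$, take the smallest ball containing $0,u,v$. Its diameter is at most one. The origin lies on its boundary, since otherwise it would be the ball with diameter $[u,v]$, which does not contain the origin. Let $e$ be the point antipodal to the origin. Membership of $u$ in this ball means $\|u\|^2\le\langle u,e\rangle$. Taking $j$-th powers puts $u^{\otimes j}$ in the ball with diameter $[0,e^{\otimes j}]$. The same holds for $v^{\otimes j}$, so their distance is at most $\|e\|^j\le1$. ∎

Next consider one slice on two adjacent datasets, and put $\nu=n-1\ge2$. Given $G$, let $p,p'$ be the two possible densities of the changed report, and let $q_1,\dots,q_\nu$ be the densities of the other reports. Let $P,Q$ be the two laws of $G$ together with the multiset. Set $R=(P+Q)/2$, and define $D$ by
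$$dP=(1+D)\,dR,\qquad dQ=(1-D)\,dR.$$

**Lemma 3.** *Let $\alpha\ge2$ with $M_\alpha<\infty$, and let $K\ge1$ and $0<u\le1$. Then*
$$R(|D|>u)\le \frac{6M_\alpha K^{1-\alpha}}u+2\exp\Big(-\frac{\nu u^2}{64K}\Big),\tag{4}$$
$$\mathbb E_RD^2\le\frac\kappa\nu,\tag{5}$$
$$\sqrt{\mathbb E_RD^2}\le\sqrt{\frac{\kappa}{4\nu}}+\sqrt{\frac{8u\kappa}\nu+8u^{2-\alpha}\nu^{1-\alpha}M_\alpha}.\tag{6}$$

*Proof.* Put $\bar p=(p+p')/2$ and $\phi=(p-p')/(p+p')$. Then $|\phi|\le1$ and $\int\phi\,\bar p=0$. Given $G$, draw independent $Y_0\sim\bar p$ and $Y_i\sim q_i$. Let $\mathcal F$ be generated by $G$ and the multiset of these reports. Write
$$\phi_i=\phi(Y_i),\qquad W_i=\frac{\bar p(Y_i)}{q_i(Y_i)}.$$
The multiset and $G$ have joint law $R$, and $D=\mathbb E[\phi_0\mid\mathcal F]$. Given $G$, all variables below have finite moments.

Weighting by $W_i$ makes $Y_0$ and $Y_i$ exchangeable, and exchanging them preserves the multiset. Hence, for any $H$ unchanged by this exchange,
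$$\mathbb E[H\,W_i(\phi_0-\phi_i)\mid\mathcal F]=0.\tag{7}$$

*Proof of (4).* Let $I_i$ be the indicator of $\{\bar p\le Kq_i\}$, and put
$$\tilde\psi_i=\phi_0-I_i(Y_0)I_i(Y_i)W_i(\phi_0-\phi_i).$$
By (7), $D=\mathbb E[\nu^{-1}\sum_i\tilde\psi_i\mid\mathcal F]$. The mean of $\tilde\psi_i$ given $(G,Y_0)$ is
$$e_i=(1-I_i(Y_0))\phi_0+I_i(Y_0)\int(1-I_i)(\phi_0-\phi)\,\bar p.$$
By Markov's inequality, convexity and (1),
$$\mathbb E|e_i|\le3\,\mathbb E\int(1-I_i)\bar p\le3K^{1-\alpha}\,\mathbb E\int\bar p^{\,\alpha}q_i^{1-\alpha}\le3K^{1-\alpha}M_\alpha.$$
Let $D_1=\mathbb E[\nu^{-1}\sum_ie_i\mid\mathcal F]$. Then $R(|D_1|>u/2)$ is at most the first term of (4).

Given $(G,Y_0)$, the variables $\tilde\psi_i-e_i$ are independent and centered. They are bounded by $4K$ and have variance at most $4K$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb Ee^{\theta(D-D_1)}\le e^{4K\theta^2/\nu}\qquad\text{for }|\theta|\le\nu/(4K).$$
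Taking $\theta=\pm\nu u/(16K)$ bounds $R(|D-D_1|>u/2)$ by the second term of (4).

*Proof of (5).* Put $\psi_i=W_i\phi_i+(1-W_i)\phi_0$. By (7), $D=\mathbb E[\nu^{-1}\sum_i\psi_i\mid\mathcal F]$. Given $(G,Y_0)$, the $\psi_i$ are independent and centered. Define
$$V_i=\operatorname{Var}(W_i\mid G),\qquad J_i=\mathbb E[W_i^2\phi_i^2\mid G]=\frac14\int\frac{(p-p')^2}{q_i},\qquad T=\frac1\nu\sum_i(V_i+J_i).$$
Since $\phi_0$ is centered given $G$, we have $\mathbb E[\psi_i^2\mid G]\le V_i+J_i$. Also,
$$V_i+J_i=\tfrac12\big(\chi^2(p\|q_i)+\chi^2(p'\|q_i)\big).$$
Jensen's inequality gives $\chi^2(p\|q_i)^{\alpha-1}\le\int p^\alpha q_i^{1-\alpha}$. By convexity and (1),
$$\mathbb ET\le\kappa,\qquad \mathbb ET^{\alpha-1}\le M_\alpha.\tag{8}$$
Therefore $\mathbb ED^2\le\mathbb ET/\nu\le\kappa/\nu$.

*Proof of (6).* Set
$$\Sigma_1=\frac1\nu\sum_iW_i\phi_i,\qquad \Sigma_2=\frac1\nu\sum_i(1-W_i)\phi_0,\qquad \Sigma_3=\frac1{\nu(\nu-1)}\sum_{i\ne j}(1-W_i)\psi_j.$$
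Then $D=\mathbb E[\Sigma_1+\Sigma_2\mid\mathcal F]$, and Lemma 2 gives $\mathbb E\Sigma_1^2\le\kappa/(4\nu)$. Applying (7) at index $j$ with $H=1-W_i$ shows that $\mathbb E[\Sigma_2\mid\mathcal F]=\mathbb E[\Sigma_3\mid\mathcal F]$.

Given $(G,Y_0)$, terms of $\Sigma_3$ belonging to different unordered pairs $\{i,j\}$ are orthogonal. Hence
$$\mathbb E[\Sigma_2^2\mid G]\le \frac T\nu,\qquad \mathbb E[\Sigma_3^2\mid G]\le\frac{2T^2}{(\nu-1)^2}\le8\Big(\frac T\nu\Big)^2.$$
Because $G$ is $\mathcal F$-measurable, we may use the better bound for each $G$:
$$\mathbb E\big(\mathbb E[\Sigma_2\mid\mathcal F]\big)^2\le8\,\mathbb E\min\{T/\nu,(T/\nu)^2\}.$$
Now use $\min\{y,y^2\}\le uy+u^{2-\alpha}y^{\alpha-1}$, the bounds (8), and the triangle inequality. ∎

### Proof of Theorem 1(i)

By Lemma 1, there is $\alpha\in(2,2t+4]$ with $mn^{1-\alpha}M_\alpha\le\delta n^{-\eta}$. Apply Lemma 3 with $u=(\ln n)^{-2}$ and $K=n/(\ln n)^6$. Since $\mu^2=O(1/\ln n)$, we obtain
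$$m\,R(|D|>u)=o(\delta),\qquad 4m\,\mathbb E_RD^2\le\mu^2+o(1/\ln n).\tag{9}$$

The privacy loss of one slice is $\ell=\ln\frac{1+D}{1-D}$. Let $\tilde\ell=\ell\,\mathbf 1\{|D|\le u\}$, so that $|\tilde\ell|\le3u$. Using $dP=(1+D)dR$ and $\mathbb E_RD=0$,
$$\mathbb E_P\tilde\ell^{\,2}\le(4+O(u))\,\mathbb E_RD^2,\qquad |\mathbb E_P\tilde\ell|\le2R(|D|>u)+O(\mathbb E_RD^2).$$

The slices are independent for a fixed dataset, and $P\le2R$. Bernstein's inequality and (9) give
$$P^{\otimes m}\Big(\sum_j\ell_j>\epsilon\Big)\le o(\delta)+\exp\Big(-\frac{(\epsilon-o(1))^2}{2\mu^2+o(1/\ln n)}\Big)\le o(\delta)+\delta^{1/(1-\eta)-o(1)}.$$
For large $n$, this is at most $\delta$ for every ordered pair of adjacent datasets. That implies $(\epsilon,\delta)$-DP. ∎

### Proof of Theorem 1(ii)

Take $x,z\in\mathcal B$ with $\|x-z\|=1$. Let $Q$ be the law of the release when all records equal $z$, and let $P$ be its law when one record is replaced by $x$. In each slice, put $w=p_x/p_z$.

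**Step 1: an exposed report must be rare.** Let $A=6e^\epsilon$. Let $\pi$ be the probability, over $G$ and $Y\sim p_x$, that $w(Y)>An$. Put $m_0=\min\{m,\lceil1/\pi\rceil\}$, so that $m_0\pi\le2$.

Let $E$ be the event that some report in the first $m_0$ slices has $w>An$. A report drawn from $p_z$ has this property with probability at most $\pi/(An)$. Hence
$$P(E)\ge1-e^{-m_0\pi}\ge\frac{m_0\pi}3,\qquad Q(E)\le\frac{m_0\pi}A.$$
Privacy gives $m_0\pi\le6\delta<1$. This forces $m_0=m$, so
$$\pi\le6n^{-t}.\tag{10}$$

**Step 2: the bound on $\Gamma$.** Define $a>0$ by $a(a+1)=s$. For $Y\sim p_x$,
$$\ln w(Y)=\frac{\|g\|^2}{2s}+\frac{\langle g,Z\rangle}{\sqrt s},$$
where $g,Z$ are independent standard Gaussian vectors in $\mathbb R^k$. The matrix $\begin{pmatrix}1/s&s^{-1/2}\\ s^{-1/2}&0\end{pmatrix}$ has eigenvalues $1/a$ and $-1/(a+1)$. Thus
$$\ln w(Y)\ \overset{\rm law}=\ \frac{X}{2a}-\frac{X'}{2(a+1)},\tag{11}$$
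with $X,X'$ independent $\chi^2_k$ variables. By (1), $\mathbb E\,w(Y)^\tau=M_{\tau+1}$.

Suppose $k\ge2$. The variable (11) has a log-concave density with full support, so its survival function is log-concave. We use this to reverse the Chernoff bound; see [16] for general estimates of this kind. The tangent to the logarithm of the survival function at $\ln(An)$ gives $\lambda>0$ such that
$$\Pr\big(\ln w(Y)>\ln(An)+y\big)\le\min\{1,\pi e^{-\lambda y}\}\qquad\text{for all }y\in\mathbb R.$$
Integrating with $\tau=(1-1/\ln n)\lambda$ and using (10),
$$(An)^{-\tau}M_{\tau+1}\le\pi^{1-1/\ln n}\ln n\le(An)^{-t+o(1)}.$$
By Lemma 1, the resulting inequality also holds for a bounded $\tau$. Then $A^\tau=O(1)$, and $\Gamma\le\delta n^{o(1)}$.

Suppose $k=1$. If $a\le t$, then (11) gives
$$\pi\ge\Pr(X'\le1)\,\Pr\big(X>2a\ln(An)+1\big)=n^{-a-o(1)}.$$
So (10) implies $\min\{a,t\}\ge t-o(1)$. Take $\tau=\min\{a,t\}-1/\ln n$. Then
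$$1-\frac{\tau(\tau+1)}s\ge1-\frac\tau a\ge\frac1{t\ln n},$$
so $M_{\tau+1}\le\sqrt{t\ln n}$. Again $\Gamma\le\delta n^{o(1)}$.

**Step 3: moments of the likelihood ratio.** Suppose the second conclusion fails along a sequence $n\to\infty$. Increase $s$, which preserves privacy, until
$$\mu^2=\frac{(1+\eta)\epsilon^2}{2\ln(1/\delta)}.$$
Since $b>1$, Step 2 and Lemma 1 provide a bounded $\alpha>2$ with $mn^{1-\alpha}M_\alpha\le1/n$.

The likelihood ratio of one slice is $L=\frac1n\sum_iw(Y_i)$. Under $Q$, it has mean one and variance $\kappa/n$.

Rosenthal's inequality states that independent centered variables satisfy $\mathbb E|\sum_i X_i|^\alpha\le C_\alpha\big(\sum_i\mathbb E|X_i|^\alpha+(\sum_i\mathbb EX_i^2)^{\alpha/2}\big)$, with $C_\alpha$ bounded for bounded $\alpha\ge2$. Apply it given $G$, and write $V=\chi^2(p_x\|p_z)$:
$$m\,\mathbb E_Q|L-1|^\alpha=O\Big(mn^{1-\alpha}M_\alpha+m\,\mathbb E(V/n)^{\alpha/2}\Big).$$
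As in (8), $\mathbb EV^{\alpha-1}\le M_\alpha$. By Cauchy–Schwarz, the last term is at most $\mu\,(mn^{1-\alpha}M_\alpha)^{1/2}$. Hence
$$m\,\mathbb E_Q|L-1|^\alpha=O(n^{-1/2}).\tag{12}$$
The left side is at least $m(\mu^2/m)^{\alpha/2}$, so $m\ge n^{\Omega(1)}$.

**Step 4: accumulation.** Fix $c>0$ with $(1+c)(1+2c)^2<1+\eta$. Then fix $y$ large enough that $\Pr(\mathcal N(0,1)>y)>e^{-(1+c)y^2/2}$. Form
$$B=\Big\lceil\frac{(1+2c)^2\epsilon^2}{y^2\mu^2}\Big\rceil=\Theta(\ln n)$$
disjoint blocks of $h=\lfloor m/B\rfloor$ slices. Put $\omega^2=h\kappa/n$. Then $\omega^2\sim\mu^2/B$, so $\omega=\Theta(1/\ln n)$.

Within a block, (12) verifies Lindeberg's condition. Thus $\omega^{-1}\sum_j(L_j-1)$ converges in law to $\mathcal N(0,1)$ under $Q$. Since $\mathbb E_Q\sum_j(L_j-1)^2=\omega^2=o(\omega)$, the same is true of $\omega^{-1}\sum_j\ln L_j$. The convergence also holds under $P$, because the $\chi^2$-divergence between the two laws of a block is $(1+\kappa/n)^h-1\to0$.

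Let $E$ be the event that $\sum_j\ln L_j>y\omega$ in every block. By independence, for large $n$,
$$P(E)\ge e^{-(1+c)y^2B/2}=\delta^{(1+c)(1+2c)^2/(1+\eta)+o(1)}.$$
Hence $P(E)/\delta\to\infty$. On $E$, the log-likelihood ratio of these $Bh$ slices exceeds $By\omega\ge(1+c)\epsilon$. Therefore
$$P(E)-e^\epsilon Q(E)\ge(1-e^{-c\epsilon})P(E)>\delta,$$
which contradicts privacy. ∎

### Proof of Corollary 1

Write $s_1(t')$ for $s_1$ with $t'$ in place of $t$. By (1), $\Gamma\le mn^{-t'}$ holds exactly when $s\ge s_1(t')$. Likewise, $2\mu^2\ln(1/\delta)\le\epsilon^2$ holds exactly when $s\ge s_2$.

For $c\ge1$, the substitution $\tau\mapsto c\tau$ gives $s_1(t')\le s_1(ct')\le c^2s_1(t')$. Also $\kappa(cs)\le\kappa(s)/c$, because $\kappa$ is convex in $1/s$ and vanishes at $1/s=0$. Theorem 1 now gives
$$\max\Big\{(1-\eta)^2s_1,\frac{s_2}{1+\eta}\Big\}\le s_{\rm opt}\le\max\Big\{(1+\eta)^2s_1,\frac{s_2}{1-\eta}\Big\}.$$
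Since $\eta$ is arbitrary, the formula follows.

Inequality (3) follows from $1-e^{-y}\le\min\{1,y\}$ and
$$\min_{\tau>t}\frac{\tau(\tau+1)}{\tau-t}=(\sqrt t+\sqrt{t+1})^2.$$

The rows of the table are obtained as follows.

1. Taking $\tau=t+(\ln n)^{-1/2}$ shows $s_1\sim t(t+1)$, while $s_2\to2$.
2. Taking $\tau=t+\sqrt{t(t+1)}$ shows that the second bound in (3) is asymptotically attained. Also $s_2\le(2+o(1))k/\ln n<s_1$.
3. Expanding the denominator of $s_2$ gives the stated value, and $s_2/k\to\infty$. Taking $\tau=t+1$ shows $s_1=O(k)$. ∎

## Appendix B: Other Omitted Proofs

Implied constants in this appendix depend only on $r,\epsilon,b,C_0$.

### Proof of Theorem 2(i)

Put $m'=mk$. Privacy of either release implies privacy of one sorted slice of dimension $m'$. By Corollary 1 and (3), $s\ge m'/\ln n$. It suffices to bound the information in the unpermuted release.

Reveal also the attributes outside $S$. Under both hypotheses, they are uniform and independent of the vector $\zeta\in\{\pm1\}^r$ of attributes in $S$. Subtracting their contribution leaves $F\zeta+Z$ in each row. Here $F\in\mathbb R^{m'\times r}$ is known, and $a^2:=\|F\|_{\rm F}^2$ has law $\chi^2_{m'r}/(4sd)$.

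This observation can be simulated from $Y=a\zeta+Z'\in\mathbb R^r$, with $Z'$ standard Gaussian. To do so, multiply by $F/a$ and add independent $\mathcal N(0,I-FF^\top/a^2)$ noise.

The likelihood ratio of $Y$ is $1+\frac12\prod_l\tanh(aY_l)$. Under $\Pi_0$ and given $F$, its coordinates are independent, and
$$\mathbb E\tanh^2(aY_l)\le\min\{1,a^2(1+a^2)\}\le2a^2.$$
The conditional $\chi^2$-divergence of a row, and hence its KL divergence, is at most $(2a^2)^r$. The rows are independent given the projections, and $\mathbb E(\chi^2_{m'r})^r\le(3m'r)^r$. The total KL divergence is therefore at most
$$n\Big(\frac{3rm'}{2sd}\Big)^r\le n\Big(\frac{2r\ln n}d\Big)^r.$$
By Pinsker's inequality, detection requires this to be at least $1/2$. Either $n\ge d^r$ or $\ln n\le r\ln d$, and the claim follows in both cases. ∎

### Proof of Theorem 2(ii)

**Step 1: a third of the records already gives privacy.** Let $N=\lceil n/3\rceil$, $b'=(1+b)/2$ and $\eta=\min\{1/7,(b-1)/5\}$. By Theorem 1(ii) and Lemma 1, some bounded $\alpha$ satisfies
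$$mN^{1-\alpha}M_\alpha\le3^\alpha n^{-b+\eta}\le N^{-b'-\eta}.$$
Theorem 1(ii) also gives
$$2\,\frac{m\kappa}N\,b'\ln N\le3(1+\eta)\epsilon^2\le(1-\eta)(2\epsilon)^2.$$
Since $m\le N^{C_0+1}$, Theorem 1(i) shows that the same mechanism on $N$ records is $(2\epsilon,N^{-b'})$-DP.

**Step 2: the effect of one record.** Let $\Lambda_\xi$ be the output law on the record $\xi$ together with $N-1$ uniform records. Put $\Lambda=\mathbb E_{\xi\sim\Pi_0}\Lambda_\xi$ and $\rho_\xi=d\Lambda_\xi/d\Lambda$. By Step 1 and joint convexity,
$$\int(\rho_\xi-e^{2\epsilon})_+\,d\Lambda\le N^{-b'}.$$

For fixed adjacent datasets and one slice,
$$\int(\sqrt{dP}-\sqrt{dQ})^2=2\,\mathbb E_R\big(1-\sqrt{1-D^2}\big)\le2\,\mathbb E_RD^2.$$
Squared Hellinger distance is subadditive over slices and jointly convex. So (5) yields $\int(\sqrt{\rho_\xi}-1)^2d\Lambda\le2m\kappa/(N-1)$. With $\tilde\rho_\xi=\min\{\rho_\xi,e^{2\epsilon}\}$, it follows that
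$$\int(\tilde\rho_\xi-1)^2d\Lambda\le(1+e^\epsilon)^2\,\frac{2m\kappa}{N-1}=O(\mu^2).$$

Let $\Pi_S'=(1+\xi^S)\Pi_0$. Changing the law of one of the $N$ uniform records to $\Pi_S'$ moves the output by total variation distance
$$\Delta=\frac12\int\big|\mathbb E_{\xi\sim\Pi_0}[\xi^S\rho_\xi]\big|\,d\Lambda.$$
By symmetry, $\Delta$ is the same for all $S$ of size $r$. At every output, Bessel's inequality gives
$$\sum_{|S|=r}\big(\mathbb E_\xi[\xi^S\tilde\rho_\xi]\big)^2\le\mathbb E_\xi(\tilde\rho_\xi-1)^2.$$
Averaging over $S$ and applying Cauchy–Schwarz,
$$\Delta\le N^{-b'}+O(\mu\,d^{-r/2}).$$

**Step 3: the hybrid argument.** We have $\Pi_S=(\Pi_0+\Pi_S')/2$. A sample from $\Pi_S$ therefore contains a $\mathrm{Bin}(n,1/2)$ number of records from $\Pi'_S$. With probability $1-o(1)$, this number is at most $n-N$.

Starting from a uniform sample, change these records one at a time. At each step, at least $N-1$ other records are uniform. Given the matrices $G_j$, inserting the reports of the remaining $n-N$ records is post-processing. Each step thus costs at most $\Delta$, and detection implies
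$$\tfrac12\le o(1)+nN^{-b'}+O(n\mu\,d^{-r/2}).$$
Since $b'>1$, we obtain
$$n^2\mu^2=nm\kappa=\Omega(d^r).$$

Theorem 1(ii) gives $\mu^2=O(1/\ln n)$. Hence $n^2/\ln n=\Omega(d^r)$, which implies $n=\Omega(d^{r/2}\sqrt{\ln d})$.

Corollary 1 gives $s\ge(1-o(1))b(b+1)$, which is bounded away from $2$. Hence $\kappa\le C^k$ for a suitable $C$, and $n=\Omega(d^r/(C^km))$. ∎

### Proof of Theorem 2(iii)

Taking $\alpha=b+5/2$ gives $\Gamma=O(\delta n^{-1/2})$. Also $2\mu^2\ln(1/\delta)\le2b\kappa/C$. For large $C$, Theorem 1(i) with $\eta=1/4$ proves privacy.

Write $g_j\in\mathbb R^d$ for the direction of slice $j$. Let $\mathrm{He}_r$ be the monic Hermite polynomial, which satisfies $\mathbb E\,\mathrm{He}_r(y+Z)=y^r$ for standard Gaussian $Z$. Define
$$h_0(g)=\mathbb E_{\Pi_0}[\mathrm{He}_r(Y)\mid g],\qquad H_{ij}=g_j^S\big(\mathrm{He}_r(Y_{ij})-h_0(g_j)\big),\qquad \bar H=\frac1{nm}\sum_{i,j}H_{ij}.$$
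The statistic $\bar H$ is a function of the sorted release.

Put $\beta=r!\,(4sd)^{-r/2}$. Expanding the power gives
$$\mathbb E_g\big[g^S\langle g,\xi\rangle^r\big]=r!\,\xi^S,\qquad \mathbb E_{\Pi_0}\big[\xi^S\langle g,\xi\rangle^r\big]=r!\,g^S.$$
Consequently $\mathbb E[H_{ij}\mid\xi_i]=\beta\xi_i^S$. Likewise, $\mathbb E[H_{ij}\mid g_j]$ equals $0$ under $\Pi_0$ and $\beta(g_j^S)^2/2$ under $\Pi_S$. The means of $\bar H$ under the two hypotheses are therefore $0$ and $\beta/2$.

Each $Y_{ij}$ has law $\mathcal N(0,1+1/(4s))$, so $\mathbb EH_{ij}^2=O(1)$ by Cauchy–Schwarz. Terms that share neither a record nor a slice are independent. Under either hypothesis,
$$\operatorname{Var}\bar H\le\frac{\beta^2}n+\frac{3^r\beta^2}m+\frac{O(1)}{nm}.$$
If $n,m\ge C$ and $nm\ge Cd^r$ with $C$ large, this variance is at most $\beta^2/64$. By Chebyshev's inequality, thresholding $\bar H$ at $\beta/4$ has both error probabilities at most $1/4$. The total variation distance is thus at least $1/2$. ∎
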